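\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ox}{\bar x}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Feasible sets under metric subregularity]{On the local description of closed sets by finitely many $C^{1,1}$ constraints under metric subregularity}
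\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which closed subsets of $\R^n$ can be described, near a given point, by finitely many $C^{1,1}$ constraints satisfying the metric subregularity constraint qualification. This is possible if and only if the set is prox-regular at the point and there are numbers $k$ and $L$ with the following property: among any $k$ nearby points of the set there are two, $x$ and $y$, whose tangent cones are at distance at most $L\|x-y\|$. Polyhedrality of the tangent cones is a conclusion, not a hypothesis. An analogous theorem holds for $C^{1,\omega}$ data. For sets definable in an o-minimal structure, the $k$-point condition can be replaced by a uniform bound on the distance from the origin to the second-order tangent sets. As applications, the class of sets so described is closed under finite unions that are prox-regular and under linearly open $C^{1,1}$ images. A set in this class has a description satisfying the Mangasarian--Fromovitz condition exactly when its tangent cones have locally constant dimension.
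\end{abstract}

\maketitle

\section{Introduction}

Second-order optimality conditions for problems whose data have Lipschitz gradients go back to Hiriart-Urruty, Strodiot and Nguyen~\cite{HSN}. Recent work treats the constraints in two ways. Feng and Li~\cite{FL} use the second-order tangent sets of the feasible set. An and Tuyen~\cite{AT} dispense with these sets by applying the limiting second-order subdifferential to the Lagrangian; see~\cite{HJT} for a continuation to sparsity constraints. The Lagrangian approach asks for more input. The feasible set must be given by finitely many $C^{1,1}$ equalities and inequalities, and the necessary conditions of~\cite{AT} assume the metric subregularity constraint qualification (MSCQ). The same qualification underlies much of current second-order variational analysis, see, e.g.,~\cite{GM,MMS}.

The MSCQ is a property of a constraint system, and the usual criteria for it concern a given system; see~\cite{BCH}. But a system that fails it can sometimes be replaced by an equivalent one that satisfies it, as $x^2\le0$ is replaced by $x=0$. The scope of the Lagrangian approach is therefore decided by a different question: \emph{which closed sets admit some finite description satisfying the MSCQ?}

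Two necessary conditions are known. The tangent cones must be polyhedral~\cite[Proposition~3.3]{AT}, and the set must be prox-regular (cf.~\cite{ANT}). These are not sufficient, even for convex subsets of the plane. Geometric characterizations are available for neighboring classes: smooth submanifolds~\cite{Gluck}, sets of positive reach~\cite{Fed}, and maxima of infinite families of smooth functions~\cite{Rock}. Lu~\cite{Lu} and Minchenko~\cite{Min} showed that systems satisfying conditions of constant rank type can be rewritten so as to satisfy the Mangasarian--Fromovitz constraint qualification (MFCQ). Their starting point is a system that is already well behaved. We know of no earlier characterization of the sets themselves.

In this paper we give one, for arbitrary closed sets and in terms of contingent cones alone. By Theorem~\ref{main}, a set $X$ has a local $C^{1,1}$ description with the MSCQ if and only if it is prox-regular and, for some $k$ and $L$, any $k$ nearby points of $X$ include two, $x$ and $y$, with
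\[
\delta\big(T(x,X),T(y,X)\big)\le L\|x-y\|.
\]
Here $\delta$ is the usual distance between cones. The condition mentions neither constraints nor active sets nor polyhedra; all of these are produced by the proof. The argument works for any modulus of continuity of the gradients.

For semialgebraic sets, and more generally for sets definable in an o-minimal structure, there is also an infinitesimal criterion (Theorem~\ref{tame}). The set must be prox-regular, and its second-order tangent sets in unit tangent directions, at all nearby points, must meet one fixed ball. This identifies, for such sets, exactly when the objects used in~\cite{FL} can be traded for a Lagrangian as in~\cite{AT}. The criterion fails without definability, and it fails if $C^{1,1}$ is replaced by $C^2$.

The paper is organized as follows. Section~\ref{S2} fixes the notation. Section~\ref{S3} derives the necessary conditions and Section~\ref{S4} proves that they are sufficient. Definable sets are treated in Section~\ref{S5}. Section~\ref{S6} gives applications to unions, to the elimination of variables, to the MFCQ and to optimality conditions. The last section contains some remarks on what is left open.

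\section{Preliminaries}\label{S2}

In what follows, $X\subset\R^n$ is closed, $\ox\in X$, $\B$ is the closed Euclidean unit ball, and $t^+=\max\{t,0\}$. For $x\in X$, the \emph{contingent cone} and the \emph{second-order tangent set} in a direction $w$ are
\begin{align*}
T(x,X)&=\{w\mid \exists\, t_l\downarrow0,\ w_l\to w \text{ with } x+t_lw_l\in X\},\\
T^2(x,w,X)&=\{z\mid \exists\, t_l\downarrow0,\ z_l\to z \text{ with } x+t_lw+\tfrac12t_l^2z_l\in X\}.
\end{align*}
Both sets are closed. The regular normal cone $\widehat N(x,X)$ is the polar of $T(x,X)$. It contains $y-x$ whenever $x$ is a nearest point of $X$ to $y$. The graph of the limiting normal cone $N(\cdot,X)$ is the closure of the graph of $\widehat N(\cdot,X)$; see~\cite[Chapter~6]{RW}. We write $T(x)$ and $N(x)$ when the set is $X$.

The distance between closed cones $K,K'\subset\R^n$ is
\[
\delta(K,K')=\max_{u\in\B}\,|\dist(u;K)-\dist(u;K')|.
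\]
We use two elementary properties of this metric.
\begin{enumerate}
\item[(D1)] One has $\delta(K,K')\le c$ if and only if every vector $w$ of either cone lies within $c\|w\|$ of the other cone. Indeed, a nearest point to $u$ in a closed cone has norm at most $\|u\|$.
\item[(D2)] If $K,K'$ are convex, with polars $K^*,K'^*$, then $\dist(\nu;K'^*)\le\delta(K,K')\|\nu\|$ for $\nu\in K^*$. Indeed, $\dist(\cdot\,;K)$ is the support function of $K^*\cap\B$.
\end{enumerate}

A \emph{modulus} is an increasing concave bijection $\omega$ of $[0,\infty)$. It is subadditive, and $\omega(t)/t$ is nonincreasing. A map from a subset of $\R^n$ to a metric space is \emph{$\omega$-continuous}, with constant $M$, if the images of any two points $x,y$ are at distance at most $M\omega(\|x-y\|)$. A differentiable function is of class $C^{1,\omega}$ on an open set if its gradient is $\omega$-continuous there. The class $C^{1,1}$ corresponds to $\omega(t)=t$.

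\begin{definition}
The set $X$ is \emph{$C^{1,\omega}$-describable} at $\ox$ if there are an open ball $U$ centered at $\ox$, a number $\kappa>0$, and finitely many functions $g_i$, $i\in I$, and $h_j$, $j\in J$, of class $C^{1,\omega}$ on $U$, such that
\[
X\cap U=\{x\in U\mid g_i(x)\le0,\ i\in I,\ \ h_j(x)=0,\ j\in J\}
\]
and the MSCQ holds, that is,
\begin{equation}\label{MSCQ}
\dist(x;X)\le\kappa\Big(\sum_{i\in I}g_i(x)^++\sum_{j\in J}|h_j(x)|\Big),\quad \forall x\in U.
\end{equation}
\end{definition}

Replacing $h_j=0$ by $\pm h_j\le0$ does not change~\eqref{MSCQ}. So we may assume that there are only inequalities $g_1,\dots,g_m$, and we put $I^0(x)=\{i\mid g_i(x)=0\}$.

We shall consider the following condition on an open ball $U$ centered at $\ox$: there is $\rho\ge0$ such that
\begin{equation}\tag{F}\label{F}
\dist\big(y-x;T(x)\big)\le\rho\,\|y-x\|\,\omega(\|y-x\|),\quad\forall x,y\in X\cap U.
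\end{equation}
For $\omega(t)=t$ this is Federer's inequality~\cite[Theorem~4.18]{Fed}. It then holds on some ball $U$ if and only if $X$ is \emph{prox-regular} at $\ox$~\cite[Theorem~1.3]{PRT}.

\begin{lemma}\label{regular}
Assume~\eqref{F} and let $x\in X\cap U$. Then $N(x)=\widehat N(x,X)$, the cones $T(x)$ and $N(x)$ are convex and polar to each other, and
\begin{equation}\label{normal}
\langle\nu,y-x\rangle\le\rho\,\|\nu\|\,\|y-x\|\,\omega(\|y-x\|),\quad\forall \nu\in N(x),\ y\in X\cap U.
\end{equation}
Moreover, for $w\in T(x)$ one has $\dist(y+tw;X)/t\to0$ as $y\to x$ in $X$ and $t\downarrow0$.
\end{lemma}

\begin{proof}
For regular normals, \eqref{normal} follows from~\eqref{F} by polarity. It passes to the limit, and so it shows that every limiting normal is regular. The other assertions are standard consequences of this regularity~\cite[Corollaries~6.29 and~6.30]{RW}.
\end{proof}

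We also need the Whitney--Glaeser extension theorem and the regularized distance.

\begin{theorem}[see \cite{Gl} and {\cite[Chapter~VI]{Stein}}]\label{whitney}
Let $E\subset\R^n$ be nonempty and compact, and put $d=\dist(\cdot\,;E)$.
\begin{enumerate}[\rm(i)]
\item Let $a:E\to\R^n$ be $\omega$-continuous with $|\langle a(x),y-x\rangle|\le M\|y-x\|\omega(\|y-x\|)$ for all $x,y\in E$. Then there is a function $g$ of class $C^{1,\omega}$ on $\R^n$ with $g=0$ and $\nabla g=a$ on $E$.
\item There are $B\ge1$ and a function $\Delta$ on $\R^n$ such that $d/B\le\Delta\le Bd$ and, outside $E$, $\Delta$ is smooth with $\|\nabla\Delta\|\le B$ and $\|\nabla^2\Delta\|\le B/d$.
\end{enumerate}
\end{theorem}

\section{Necessary conditions}\label{S3}

The necessary conditions follow from one estimate. It is a quantitative form of the Abadie property established in~\cite[Proposition~3.3]{AT}.

\begin{proposition}\label{necessary}
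Let $X$ be $C^{1,\omega}$-describable at $\ox$ by $m$ inequalities on the ball $U$. Then the following assertions hold.
\begin{enumerate}[\rm(i)]
\item Condition~\eqref{F} is satisfied, and $T(x)$ is polyhedral for every $x\in X\cap U$.
\item The set $X\cap U$ is a union of $2^m$ sets on each of which $T(\cdot)$ is $\omega$-continuous.
\item If $\omega(t)=t$, there is $C\ge0$ such that
\begin{equation}\tag{T}\label{T}
\dist\big(0;T^2(x,w,X)\big)\le C\|w\|^2,\quad\forall x\in X\cap U,\ w\in T(x).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M$ be a common constant of $\omega$-continuity of the gradients. For $x\in X\cap U$ and $u\in\R^n$, inequality~\eqref{MSCQ} gives
\begin{equation}\label{hoffman}
\dist(u;T(x))\le\liminf_{t\downarrow0}\frac{\dist(x+tu;X)}{t}
\le\kappa\sum_{i\in I^0(x)}\langle\nabla g_i(x),u\rangle^+ .
\end{equation}
The right-hand side vanishes on $T(x)$, so $T(x)$ is the linearized cone.

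For $y\in X\cap U$ and $i\in I^0(x)$ we have $g_i(y)\le g_i(x)$, and hence $\langle\nabla g_i(x),y-x\rangle\le M\|y-x\|\omega(\|y-x\|)$. Taking $u=y-x$ in~\eqref{hoffman} proves (i).

If $I^0(y)=I^0(x)$ and $u\in T(y)$, the right-hand side of~\eqref{hoffman} is at most $\kappa mM\omega(\|x-y\|)\|u\|$. By (D1), grouping the points according to their active sets proves (ii).

If $\omega(t)=t$ and $w\in T(x)$, then $g_i(x+tw)\le\frac12Mt^2\|w\|^2$ for all $i$ and all small $t>0$. Thus~\eqref{MSCQ} yields~\eqref{T} with $C=\kappa mM$.
\end{proof}

\section{Sufficient conditions}\label{S4}

We now state the main result.

\begin{theorem}\label{main}
Let $X\subset\R^n$ be closed, let $\ox\in X$, and let $\omega$ be a modulus. The following assertions are equivalent.
\begin{enumerate}[\rm(a)]
\item The set $X$ is $C^{1,\omega}$-describable at $\ox$.
\item There is an open ball $U$ centered at $\ox$ such that~\eqref{F} holds and $X\cap U$ is a finite union of sets on each of which $T(\cdot)$ is $\omega$-continuous.
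\item There are an open ball $U$ centered at $\ox$, an integer $k\ge2$, and $L>0$ such that~\eqref{F} holds and any $k$ distinct points of $X\cap U$ include two points $x\ne y$ with
\[
\delta\big(T(x),T(y)\big)\le L\,\omega(\|x-y\|).
\]
\end{enumerate}
In this case the description can be chosen to consist of inequalities of class $C^{1,\omega}$ on $\R^n$, whose number is bounded in terms of $n$ and $k$.
\end{theorem}

The proof rests on four lemmas. The first passes from (c) to (b). The idea of labeling a point by its behavior at boundedly many exceptional scales comes from the coding argument of Jones~\cite{Jones}.

\begin{lemma}\label{split}
Let $\Theta$ map a set $E\subset\R^n$ into a metric space $(Z,\delta)$. Suppose that any $k$ distinct points of $E$ include two points $x\ne y$ with $\delta(\Theta(x),\Theta(y))\le L\omega(\|x-y\|)$. Then $E$ is a union of at most $(2^{n+2}k)^k$ sets on each of which $\Theta$ is $\omega$-continuous with constant $64\sqrt n\,L$.
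\end{lemma}

\begin{proof}
Replacing $\omega$ by $L\omega$, we may assume that $L=1$. Put
\[
\alpha(x,y)=\omega(\|x-y\|),\qquad \beta(x,y)=\delta(\Theta(x),\Theta(y)),\qquad D=\max\{\alpha,\beta\}.
\]
Then $D$ is a metric on $E$. Call a finite set a \emph{clique} if $\beta>\alpha$ for each pair of its distinct points. By assumption, no clique has $k$ points. For $1\le j\le k$, let $r_j(x)$ be the infimum of the radii of those $D$-balls about $x$ that contain a clique of $j$ points. Then
\[
r_1=0,\qquad r_k=\infty,\qquad r_j(y)\le r_j(x)+D(x,y).
\]

\emph{Labels at one scale.} For $s\in\mathbb Z$, define $\sigma>0$ by $\omega(\sqrt n\,\sigma)=2^{s-3}$, and tile $\R^n$ by the cubes $\sigma(p+[0,1)^n)$, $p\in\mathbb Z^n$. Within one cube we have $\alpha\le2^{s-3}$. Points of $E$ in that cube whose mutual $\beta$-distances exceed $2^{s-3}$ therefore form a clique. In each cube choose a maximal such family $z_1,\dots,z_q$; it has $q<k$ members. To $x\in E$ assign
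\[
c_s(x)=(p \bmod 2,\ i),
\]
where $p$ indexes the cube containing $x$ and $i$ is an index with $\beta(x,z_i)\le2^{s-3}$.

By concavity, $\omega(\sigma)\ge2^{s-3}/\sqrt n$. Two points at Euclidean distance less than $\sigma$ whose cubes have the same parity lie in the same cube. Consequently,
\begin{equation}\label{label}
c_s(x)=c_s(y)\ \text{ and }\ \alpha(x,y)<2^{s-3}/\sqrt n\quad\Longrightarrow\quad\beta(x,y)\le2^{s-2}.
\end{equation}

\emph{The partition.} If $0<r_j(x)<\infty$, let the $j$th label of $x$ be $(s\bmod4,\ c_s(x))$, where $2^s\le r_j(x)<2^{s+1}$. Otherwise let it be a special symbol. Each label takes at most $2^{n+2}k$ values. Partition $E$ according to the values of all $k$ labels. Suppose that $x$ and $y$ lie in the same part and that
\[
d:=\beta(x,y)>64\sqrt n\,\alpha(x,y).
\]

Let $j<k$ be the largest index with $\min\{r_j(x),r_j(y)\}<d/4$, and say $r_j(x)<d/4$. There is a clique $Q$ of $j$ points, each at $D$-distance less than $d/4$ from $x$. For $z\in Q$ we have
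\[
\beta(y,z)>\tfrac34d>\tfrac14d+\alpha(x,y)>\alpha(y,z).
\]
Thus $Q\cup\{y\}$ is a clique of $j+1$ points, and $r_{j+1}(x)\le d$. By the choice of $j$, both $r_{j+1}(x)$ and $r_{j+1}(y)$ then lie in $[d/4,2d]$.

The corresponding integers $s$ differ by at most $3$ and agree modulo $4$, so they are equal. For this $s$ we have $c_s(x)=c_s(y)$ and $2^{s-1}\le d<2^{s+3}$. Hence $\alpha(x,y)<2^{s-3}/\sqrt n$, and~\eqref{label} gives $d\le2^{s-2}$, a contradiction.
\end{proof}

In the remaining lemmas we assume that~\eqref{F} holds on $U$, and we put
\[
\cN=\{(x,\nu)\mid x\in X\cap U,\ \nu\in N(x)\}.
\]

\begin{definition}
A \emph{normal field} is an $\omega$-continuous map $a:E\to\R^n$ such that $E\subset X\cap U$ and $a(x)\in N(x)$ for $x\in E$. A set $S\subset\cN$ is \emph{finitely generated} if there are normal fields $a_i:E_i\to\R^n$, $i=1,\dots,m$, and $c>0$ such that every $(x,\nu)\in S$ has a representation
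\begin{equation}\label{gen}
\nu=\sum_{i:\,x\in E_i}\lambda_ia_i(x),\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i\le c\|\nu\|.
\end{equation}
\end{definition}

A finite union of finitely generated sets is finitely generated. So is the closure in $\cN$ of a finitely generated set. To see this, extend each $a_i$ by continuity to $U\cap\cl E_i$, where it is still a normal field. Then pass to the limit in~\eqref{gen} along a subsequence on which the index set is constant and the coefficients converge.

\begin{lemma}\label{construct}
If $\cN$ is finitely generated by $m$ normal fields, then $X$ is $C^{1,\omega}$-describable at $\ox$ by $m$ inequalities of class $C^{1,\omega}$ on $\R^n$.
\end{lemma}

\begin{proof}
For each normal field $a:E\to\R^n$ we first construct $g$ of class $C^{1,\omega}$ on $\R^n$ such that
\begin{equation}\label{valid}
g\le0\ \text{ on } X\cap U,\qquad g=0\ \text{ and }\ \nabla g=a\ \text{ on } E.
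\end{equation}
We may assume that $E\neq\emptyset$. Extend $a$ by continuity to $\cl E$. For $x,y\in\cl E$, inequality~\eqref{normal} bounds $\langle a(x),y-x\rangle$ from above, and the identity
\[
\langle a(x),y-x\rangle=-\langle a(y),x-y\rangle+\langle a(x)-a(y),y-x\rangle
\]
bounds it from below. So Theorem~\ref{whitney}(i) provides $\tilde g$ with $\tilde g=0$ and $\nabla\tilde g=a$ on $\cl E$. Let $d=\dist(\cdot\,;E)$. Expanding $\tilde g$ at a nearest point of $\cl E$ and using~\eqref{normal}, we obtain
\[
\tilde g\le C_1\,d\,\omega(d)\quad\text{on } X\cap U.
\]

Let $\Delta$ be the regularized distance to $\cl E$, and put $\psi(y)=\int_0^{\Delta(y)}\omega(t)\,dt$. By concavity, $\psi\ge d\,\omega(d)/(2B^2)$. The gradient of $\psi$ is zero on $\cl E$ and equals $\omega(\Delta)\nabla\Delta$ elsewhere. We check that it is $\omega$-continuous. Let $d(y)\le d(x)$ and $r=\|x-y\|$. If $r\ge d(x)/2$, both gradients have norm at most $B\omega(2Br)$. If $r<d(x)/2$, then
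\[
\|\nabla\psi(x)-\nabla\psi(y)\|\le B\omega(Br)+\omega(Bd(x))\frac{2Br}{d(x)}\le3B^2\omega(r).
\]
Hence $g=\tilde g-2B^2C_1\psi$ satisfies~\eqref{valid}.

Let $g_1,\dots,g_m$ correspond in this way to the generating fields, and let $M$ be a common constant for their gradients. Take $y\notin X$ close to $\ox$ and a nearest point $x\in X\cap U$ to $y$. Put $r=\|y-x\|$, and represent $\nu=(y-x)/r$ as in~\eqref{gen}. If $y$ is close enough to $\ox$, then
\[
\sum_i\lambda_ig_i(y)\ge\langle\nu,y-x\rangle-cMr\,\omega(r)\ge r/2.
\]
Therefore $\dist(y;X)\le2c\sum_ig_i(y)^+$. This proves the MSCQ. With~\eqref{valid}, it also shows that the inequalities $g_i\le0$ define $X$ near $\ox$.
\end{proof}

It remains to find the fields. The next lemma generates the interior of the normal cones once their boundary has been generated.

\begin{lemma}\label{fill}
Let $A\subset X\cap U$. For $x\in A$, let $V(x)$ be a subspace containing $N(x)$, with orthogonal projector $P(x)$, and let $G(x)\subset N(x)$ be open in $V(x)$. Call $x$ \emph{wide} if there are a unit vector $\nu\in G(x)$ and an orthonormal basis $e_1,\dots,e_d$ of $V(x)$ with $\nu+e_j\in G(x)$ for all $j$. Suppose that
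\begin{enumerate}[\rm(i)]
\item the set $\{(x,\nu)\mid x\in A,\ \nu\in N(x)\setminus G(x)\}$ is finitely generated;
\item the set of wide points is a union of sets $W_1,\dots,W_q$ on each of which $P(\cdot)$ is $\omega$-continuous.
\end{enumerate}
Then $\{(x,\nu)\in\cN\mid x\in A\}$ is finitely generated. The number of fields needed in addition to those in {\rm(i)} is bounded in terms of $n$ and $q$.
\end{lemma}

\begin{proof}
Fix a finite set $\mathcal U$ that contains the standard basis vectors, their negatives, and a $1/(4n)$-net of $2\B$. For $u\in\mathcal U$ and $i\le q$, add the normal field $x\mapsto P(x)u$ with domain $\{x\in W_i\mid P(x)u\in N(x)\}$.

Let $x\in A$ and let $\nu\in G(x)$ be a unit vector. It suffices to write $\nu$ as a nonnegative combination of vectors in $N(x)\setminus G(x)$ and of values of the new fields, with the coefficients and the vectors bounded in terms of $n$. We omit the argument $x$.

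Suppose first that there is a unit vector $e\in V$ with $\nu+e\notin G$ and $\nu-e\notin G$. Each of the segments $[\nu,\nu\pm e]$ meets $(\cl G)\setminus G\subset N\setminus G$. So $\nu$ is a convex combination of two vectors in $N\setminus G$ of norm at most $2$.

Otherwise, any orthonormal basis of $V$ satisfies $\nu+e_j\in G$ after suitable changes of sign, and $x$ is wide. The simplex with vertices $\nu,\nu+e_1,\dots,\nu+e_d$ lies in $N\cap2\B$ and has inradius $1/(d+\sqrt d)\ge1/(2n)$. Choose $u\in\mathcal U$ within $1/(4n)$ of its incenter, and put $b=Pu$. The ball in $V$ of radius $1/(4n)$ about $b$ lies in $N$. In particular, $b$ is a value of a new field, and $\|b\|\le3$.

If $\nu-8nb\notin N$, there is $s\in(0,8n)$ such that $\nu'=\nu-sb$ lies on the boundary of $N$ in $V$. Then $\nu'\in N\setminus G$, and $\nu=\nu'+sb$ is the required representation.

If $\nu-8nb\in N$, observe that $8nb-\nu$ is an interior point of $N$ in $V$. Adding these two vectors shows that $0$ is an interior point, so $N=V$. Then $\nu=P\nu$ is a nonnegative combination, with coefficients at most $1$, of the projections of the signed standard basis vectors.
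\end{proof}

The last lemma shows that boundary normals are inherited from nearby points whose normal cones are, in the limit, smaller.

\begin{lemma}\label{approx}
Let $x\in X\cap U$, $w\in T(x)$, and $\nu\in N(x)$ with $\langle\nu,w\rangle=0$. There are $t_l\downarrow0$, $u_l\to w$, and $\nu_l\to\nu$ such that $x_l=x+t_lu_l\in X$ and $\nu_l\in N(x_l)$. Moreover, every cluster point of a sequence $\eta_l\in N(x_l)$ is orthogonal to $w$.
\end{lemma}

\begin{proof}
Take $t_l\downarrow0$ and $w_l\to w$ with $x+t_lw_l\in X$. Let $x_l=x+t_lu_l$ be a nearest point of $X$ to $x+t_l(w+\nu)$. Then $\nu_l=w+\nu-u_l$ belongs to $N(x_l)$, and $\|\nu_l\|\le\|w+\nu-w_l\|\to\|\nu\|$. So $\{u_l\}$ is bounded, and each of its cluster points $u\in T(x)$ satisfies
\[
\|\nu\|^2\ge\|w+\nu-u\|^2=\|\nu\|^2+\|w-u\|^2-2\langle\nu,u\rangle\ge\|\nu\|^2+\|w-u\|^2.
\]
Hence $u_l\to w$ and $\nu_l\to\nu$.

A cluster point $\eta$ of $\{\eta_l\}$ lies in $N(x)$, so $\langle\eta,w\rangle\le0$. Inequality~\eqref{normal} at the point $x_l$, with $y=x$, gives
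\[
-\langle\eta_l,u_l\rangle\le\rho\,\|\eta_l\|\,\|u_l\|\,\omega(t_l\|u_l\|).
\]
Passing to the limit, we get $\langle\eta,w\rangle\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{necessary} shows that (a) implies (b). The pigeonhole principle shows that (b) implies (c), and Lemma~\ref{split} shows that (c) implies (b).

Assume (b), and write $X\cap U=A_1\cup\dots\cup A_q$, where $T(\cdot)$ is $\omega$-continuous with constant $M$ on each $A_i$. By (D2) and the closedness of the graph of $N(\cdot)$,
\begin{equation}\label{transport}
\dist(\eta;N(y))\le M\|\eta\|\,\omega(\|x-y\|),\quad\forall x\in A_i,\ \eta\in N(x),\ y\in U\cap\cl A_i.
\end{equation}
Put
\[
\Gamma(x)=\{i\mid x\in\cl A_i\},\qquad X_p=\{x\in X\cap U\mid \Gamma(x)\text{ has at most $p$ elements}\}.
\]
We prove by induction on $p$ that the part of $\cN$ over $X_p$ is finitely generated. The set $X_0$ is empty. For the inductive step we apply Lemma~\ref{fill} with
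\[
A=X_p,\qquad V(x)=\spn N(x),\qquad G(x)=\ri N(x).
\]

To verify hypothesis (i) of that lemma, let $x\in X_p\cap A_i$ and $\nu\in N(x)\setminus\ri N(x)$. A proper supporting hyperplane to $N(x)$ at $\nu$ provides $w\in T(x)$ and $\eta\in N(x)$ with
\[
\langle\nu,w\rangle=0,\qquad\langle\eta,w\rangle<0.
\]
Take $(x_l,\nu_l)\to(x,\nu)$ as in Lemma~\ref{approx}. For large $l$ we have $\Gamma(x_l)\subset\Gamma(x)$. If $i\in\Gamma(x_l)$ for infinitely many $l$, then~\eqref{transport} makes $\eta$ a cluster point of vectors in $N(x_l)$, contrary to Lemma~\ref{approx}. Hence $x_l\in X_{p-1}$ for large $l$. Thus $(x,\nu)$ lies in the closure of the part of $\cN$ over $X_{p-1}$, which is finitely generated.

To verify hypothesis (ii), let $x,y\in X_p\cap A_i$ be wide, and let $\nu,e_1,\dots,e_d$ witness this for $x$. Since $e_j=(\nu+e_j)-\nu$, inequality~\eqref{transport} gives $\dist(e_j;V(y))\le3M\omega(\|x-y\|)$. Therefore
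\[
\|(\mathrm{Id}-P(y))P(x)\|\le3\sqrt n\,M\omega(\|x-y\|).
\]
The same bound holds with $x$ and $y$ interchanged. As
\[
P(x)-P(y)=(\mathrm{Id}-P(y))P(x)-\big[(\mathrm{Id}-P(x))P(y)\big]^{\top},
\]
the map $P(\cdot)$ is $\omega$-continuous on the wide points of $X_p\cap A_i$.

This completes the induction. Since $X_q=X\cap U$, the set $\cN$ is finitely generated, and Lemma~\ref{construct} yields (a). The number of fields is bounded in terms of $n$ and $q$, and under (c) we can take $q\le(2^{n+2}k)^k$.
\end{proof}

\begin{remark}
Neither half of (c) implies the other. The union of the coordinate axes in $\R^2$ satisfies the $k$-point condition at the origin, but not~\eqref{F}. A circular cone in $\R^3$ satisfies~\eqref{F} with $\rho=0$, but its tangent cone at the vertex is not polyhedral.

Finitely many $C^1$ functions are of class $C^{1,\omega}$ near $\ox$ for a common modulus. Hence $X$ has a local $C^1$ description with the MSCQ if and only if (c) holds for some $\omega$.
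\end{remark}

\section{A second-order criterion for definable sets}\label{S5}

In this section $\omega(t)=t$, and \emph{definable} means definable in a fixed o-minimal structure over the real field. The reader may think of semialgebraic sets. We use two known results.
\begin{enumerate}
\item[(O1)] Every definable set has a finite partition into definable $C^2$ submanifolds, called strata, such that $\dim Z<\dim Z'$ whenever a stratum $Z$ meets the closure of another stratum $Z'$; see~\cite[Section~4]{DM}.
\item[(O2)] Every definable set has a finite partition into definable sets in each of which any two points $x,y$ are joined by a piecewise $C^1$ arc of length at most a constant times $\|x-y\|$; see~\cite{KP}.
\end{enumerate}

\begin{theorem}\label{tame}
A closed definable set $X$ is $C^{1,1}$-describable at $\ox$ if and only if it is prox-regular at $\ox$ and satisfies~\eqref{T} on some open ball $U$ centered at $\ox$. In this case the constraint functions can be chosen definable.
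\end{theorem}

\begin{proof}
Necessity is contained in Proposition~\ref{necessary}. Conversely, assume that~\eqref{F} and~\eqref{T} hold on $U$, and stratify $X\cap U$ by (O1). We show, by descending induction on $\dim Z$, that the part of $\cN$ over each stratum $Z$ is finitely generated.

For $x\in Z$, let $V(x)$ be the normal space to $Z$ at $x$. It contains $N(x)=\widehat N(x,X)$. Let $\mathcal V=\{(x,\nu)\mid x\in Z,\ \nu\in V(x)\}$ be the normal bundle. Define $G(x)$ as the set of those $\nu$ for which $(x,\nu)$ is an interior point of $\cN\cap\mathcal V$ relative to $\mathcal V$. This set is open in $V(x)$ and invariant under positive scaling. We check the hypotheses of Lemma~\ref{fill} with $A=Z$.

\emph{Step 1: hypothesis} (i). Let $x\in Z$ and $\nu\in N(x)\setminus G(x)$. We claim that $(x,\nu)$ is a limit of points of $\cN$ lying over other strata. By (O1), these strata can be taken to have larger dimension, so (i) will follow from the induction hypothesis.

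By the inverse function theorem, the map $(y,\eta)\mapsto y+\eta$ is injective on an open neighborhood $\mathcal O$ of $(x,0)$ in $\mathcal V$. After scaling $\nu$, we may assume that $(x,\nu)\in\mathcal O$. In view of~\eqref{normal}, we may also assume that $x$ is the only nearest point of $X$ to $x+\nu$.

Since $\nu\notin G(x)$, there are $(y_l,\eta_l)\in\mathcal V\setminus\cN$ converging to $(x,\nu)$. Let $x_l$ be a nearest point of $X$ to $y_l+\eta_l$, and put $\nu_l=y_l+\eta_l-x_l\in N(x_l)$. Then $(x_l,\nu_l)\to(x,\nu)$. If $x_l\in Z$ for some large $l$, injectivity gives $(y_l,\eta_l)=(x_l,\nu_l)\in\cN$, a contradiction. This proves the claim.

\emph{Step 2: a curvature bound.} Let $\gamma$ be a $C^2$ curve in $Z$ with $\gamma(0)=x$ and $\gamma'(0)=w$. We claim that, with $C_0=\max\{2\rho,C\}$,
\begin{equation}\label{curv}
|\langle\nu,\gamma''(0)\rangle|\le C_0\|\nu\|\,\|w\|^2,\quad\forall\nu\in G(x).
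\end{equation}
The upper bound follows from~\eqref{normal} with $y=\gamma(t)$.

For the lower bound, use~\eqref{T} to find points $y_l=x+t_lw+\frac12t_l^2z_l\in X$ with $t_l\downarrow0$, $z_l\to z$, and $\|z\|\le C\|w\|^2$. By the definition of $G(x)$, the vectors $\nu_l=P(\gamma(t_l))\nu$ belong to $N(\gamma(t_l))$ for large $l$, and they converge to $\nu$. We have
\[
y_l-\gamma(t_l)=\tfrac12t_l^2\big(z-\gamma''(0)\big)+o(t_l^2).
\]
So~\eqref{normal} at the point $\gamma(t_l)$ gives $\langle\nu_l,y_l-\gamma(t_l)\rangle\le O(t_l^4)$. Dividing by $t_l^2$ and passing to the limit, we obtain $\langle\nu,\gamma''(0)\rangle\ge\langle\nu,z\rangle\ge-C\|\nu\|\|w\|^2$.

\emph{Step 3: hypothesis} (ii). At a wide point $x$, apply~\eqref{curv} to $\nu$ and to $\nu+e_j$. This gives $|\langle e_j,\gamma''(0)\rangle|\le3C_0\|w\|^2$ for every $j$. Hence the second fundamental form of $Z$ at $x$ has norm at most $3\sqrt n\,C_0$. Equivalently, the derivative of the $C^1$ map $P(\cdot)$ on $Z$ is bounded on the set of wide points. That set is given by a first-order formula, so it is definable. Partition it by (O2) and integrate along arcs. It follows that $P(\cdot)$ is Lipschitz on each part.

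By Lemma~\ref{fill} and induction, $\cN$ is finitely generated. Lemma~\ref{construct} now shows that $X$ is $C^{1,1}$-describable at $\ox$.

\emph{Step 4: definability.} All the fields used above are definable. Let $a:E\to\R^n$ be one of them, with $E\ne\emptyset$. Let $g$ satisfy~\eqref{valid}, and let $M$ be a Lipschitz constant of $\nabla g$ on $\R^n$. Following the extension formula of~\cite{ALM}, put
\begin{gather*}
\underline g(y)=\sup_{x\in E}\Big[\langle a(x),y-x\rangle-\tfrac M2\|y-x\|^2\Big],\\
\phi=\tfrac M2\|\cdot\|^2-\underline g,\qquad \hat g=\tfrac M2\|\cdot\|^2-\conv\phi,
\end{gather*}
where $\conv\phi$ is the convex envelope of $\phi$. We have $\underline g\le g$, and $\frac M2\|\cdot\|^2-g$ is convex. Hence $\underline g\le\hat g\le g$.

The function $\phi$ is an infimum of quadratics with Hessian $2M\,\mathrm{Id}$, so
\[
\phi(y+h)+\phi(y-h)-2\phi(y)\le2M\|h\|^2 .
\]
Translating the points of a convex combination shows that $\conv\phi$ satisfies the same inequality. Being convex, it is therefore of class $C^{1,1}$. So is $\hat g$, and the bounds $\underline g\le\hat g\le g$ show that $\hat g$ satisfies~\eqref{valid}. By Carath\'eodory's theorem, $\hat g$ is definable. We may thus use $\hat g$ instead of $g$ in Lemma~\ref{construct}.
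\end{proof}

For a semialgebraic set with algebraic coefficients and an algebraic point $\ox$, the criterion is a first-order sentence. By Tarski's theorem, the existence of a $C^{1,1}$ description with the MSCQ is then decidable.

The uniformity in~\eqref{T} is needed: the second-order tangent sets of a circular cone in $\R^3$ are nonempty in all tangent directions. The next two examples show that the other features of Theorem~\ref{tame} are needed as well.

\begin{example}[Definability cannot be dropped]
Let $X\subset\R^2$ be the epigraph of the convex function
\[
\varphi(t)=\sum_{j\ge1}\sum_{i=1}^j4^{-j}\big(t-2^{-j}-i8^{-j}\big)^+ .
\]
One has $0\le\varphi(t)\le t^2$, and $X$ is locally polyhedral away from the origin. So all tangent cones are polyhedral, and~\eqref{F} and~\eqref{T} hold.

Consider the $j+1$ boundary points with abscissae $2^{-j}+(i+\frac12)8^{-j}$, $0\le i\le j$. For two indices $i,i'$, the slopes differ by $|i-i'|4^{-j}$, while the distance between the points is of order $|i-i'|8^{-j}$. Thus Theorem~\ref{main}(c) fails, and $X$ is not $C^{1,1}$-describable at the origin.
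\end{example}

\begin{example}[The class $C^{1,1}$ cannot be replaced by $C^2$]\label{notC2}
The semialgebraic set $X=\{x\in\R^2\mid x_2\ge(x_1^+)^2\}$ is $C^{1,1}$-describable at $0$. Suppose that it has a $C^2$ description with the MSCQ there.

Apply~\eqref{hoffman} to the unit outer normal at $(t,t^2)$. We obtain one constraint $g$ that is active along a sequence $(t_l,t_l^2)$, $t_l\downarrow0$, with gradients bounded away from zero. Since $g\le0$ on $X$ near $0$, we have $\nabla g(0)=(0,-c)$ with $c>0$. The equalities $g(t_l,t_l^2)=0$ force $\partial^2g/\partial x_1^2(0)=2c$. Hence $g(-t,0)>0$ for small $t>0$, although $(-t,0)\in X$.
\end{example}

\section{Applications}\label{S6}

The results of this section do not assume definability. The first says that a disjunction of constraint systems can be replaced by a single system as soon as the union satisfies~\eqref{F}.

\begin{corollary}\label{union}
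Let the closed sets $X_1,\dots,X_q$ be $C^{1,\omega}$-describable at a common point $\ox$. Their union $X$ is $C^{1,\omega}$-describable at $\ox$ if and only if it satisfies~\eqref{F} near $\ox$. For $C^{1,1}$ data, the condition is that $X$ be prox-regular at $\ox$.
\end{corollary}

\begin{proof}
Partition each $X_j$ near $\ox$ as in Theorem~\ref{main}(b). Group the points of $X$ according to the sets $X_j$, and the parts of these sets, that contain them. Since
\[
\dist(u;T(x,X))=\min_{j:\,x\in X_j}\dist(u;T(x,X_j)),
\]
the map $T(\cdot,X)$ is $\omega$-continuous on each group. Now apply Theorem~\ref{main}.
\end{proof}

This corollary is false for $C^2$ descriptions. The set in Example~\ref{notC2} is the union of $\{x_2\ge x_1^2\}$ and $\{x_1\le0,\ x_2\ge0\}$.

The next result is a nonlinear counterpart of Fourier--Motzkin elimination. When $\Phi$ is a coordinate projection, it says that auxiliary variables can be eliminated whenever the fibers have the Aubin property relative to the projected set.

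\begin{theorem}\label{image}
Let the closed set $Y\subset\R^{n'}$ be $C^{1,\omega}$-describable at $\bar y$, and let $\Phi:\R^{n'}\to\R^n$ be of class $C^{1,\omega}$ near $\bar y$, with $\Phi(\bar y)=\ox$. Suppose that there are neighborhoods $V$ of $\bar y$ and $U$ of $\ox$, and $\theta\ge1$, such that $\Phi(Y\cap V)\subset X$ and the following holds: for all $y\in Y\cap V$ and $x'\in X\cap U$ there is $y'\in Y$ with
\begin{equation}\label{lift}
\Phi(y')=x',\qquad\|y'-y\|\le\theta\|x'-\Phi(y)\|.
\end{equation}
Then $X$ is $C^{1,\omega}$-describable at $\ox$.
\end{theorem}

\begin{proof}
Shrink $V$ to an open ball on which $\Phi$ is of class $C^{1,\omega}$, on which $Y$ satisfies Theorem~\ref{main}(c) with some $k$, and such that $\Phi(V)$ lies in the interior of $U$. We verify (c) for $X$ on a ball $U'\subset U$ centered at $\ox$. Choose $U'$ so small that any $k$ successive applications of~\eqref{lift}, starting from $\bar y$ and with targets in $X\cap U'$, stay in $V$.

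Let $y\in Y\cap V$. Then $\nabla\Phi(y)T(y,Y)\subset T(\Phi(y),X)$. By~\eqref{lift}, every $w\in T(\Phi(y),X)$ equals $\nabla\Phi(y)v$ for some $v\in T(y,Y)$ with $\|v\|\le\theta\|w\|$. Using (D1), we obtain a constant $C_1$ such that, for $y,y'\in Y\cap V$,
\begin{equation}\label{push}
\delta\big(T(\Phi(y),X),T(\Phi(y'),X)\big)\le C_1\big[\delta\big(T(y,Y),T(y',Y)\big)+\omega(\|y-y'\|)\big].
\end{equation}

Given $x,x'\in X\cap U'$, lift $x$ to $y$ and then $x'$ to $y'$ by~\eqref{lift}. Then
\[
x'-x=\nabla\Phi(y)(y'-y)+O\big(\|x'-x\|\,\omega(\|x'-x\|)\big).
\]
So~\eqref{F} for $Y$ implies~\eqref{F} for $X$.

Finally, let $x_1,\dots,x_k\in X\cap U'$ be distinct, and join them by a spanning tree of minimal total length. By minimality, each edge on the path from $x_i$ to $x_j$ has length at most $\|x_i-x_j\|$. Lift $x_1$, and then lift the other points along the edges. The resulting points satisfy $\|y_i-y_j\|\le k\theta\|x_i-x_j\|$ for all $i,j$. The $k$-point condition for $Y$, together with~\eqref{push}, now gives the $k$-point condition for $X$.
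\end{proof}

Some assumption such as~\eqref{lift} is necessary. The cone of positive semidefinite $2\times2$ matrices is not polyhedral, yet it is the image of a whole space under $R\mapsto RR^{\top}$.

We next determine how much larger the class of describable sets is than the class given by the MFCQ. Recall that the MFCQ asks that the vectors $\nabla h_j(\ox)$ be linearly independent and that some $w$ orthogonal to them satisfy $\langle\nabla g_i(\ox),w\rangle<0$ for all $i\in I^0(\ox)$. The following result complements those of~\cite{Lu,Min}.

\begin{theorem}\label{mfcq}
Let $X$ be $C^{1,\omega}$-describable at $\ox$. Then $X$ has a local $C^{1,\omega}$ description satisfying the MFCQ at $\ox$ if and only if $\dim T(x)$ is constant for $x\in X$ near $\ox$.
\end{theorem}

\begin{proof}
The MFCQ persists at nearby feasible points, and there the dimension of $T(x)$ is $n$ minus the number of equalities. This proves necessity.

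Conversely, suppose that $S(x)=\spn T(x)$ has constant dimension $d$ near $\ox$. Let $P(x)$ be the projector onto $S(x)^\perp$. We first show that $P(\cdot)$ is $\omega$-continuous near $\ox$.

Fix a basis $w_1,\dots,w_d\in T(\ox)$ of $S(\ox)$. Let $x\ne x'$ be points of $X$ close to $\ox$, and put $r=\|x-x'\|$. By Lemma~\ref{regular}, there are points $y_j=x+ru_j\in X$ with $u_j$ close to $w_j$. So the vectors $u_j$ are bounded and uniformly linearly independent. Since $ru_j=y_j-x=(y_j-x')-(x-x')$, condition~\eqref{F} places each $u_j$ within $O(\omega(r))$ of both $S(x)$ and $S(x')$. These two spaces have the same dimension as $\spn\{u_1,\dots,u_d\}$. Hence $\|P(x)-P(x')\|=O(\omega(r))$.

Let $\ell_1,\dots,\ell_{n-d}$ be a basis of $S(\ox)^\perp$. By~\eqref{F} and Theorem~\ref{whitney}(i), there are functions $h_j$ of class $C^{1,\omega}$ with $h_j(x)=0$ and $\nabla h_j(x)=P(x)\ell_j$ for $x\in X$ near $\ox$. Take a description of $X$ by inequalities $g_i\le0$ that satisfy the MSCQ and are all active at $\ox$. Put $I'=\{i\mid\nabla g_i(\ox)\notin S(\ox)^\perp\}$. The system
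\[
h_j=0,\ \ j=1,\dots,n-d,\qquad g_i\le0,\ \ i\in I',
\]
holds on $X$ near $\ox$. It satisfies the MFCQ with any $w\in\ri T(\ox)$.

Suppose that this system has solutions $y_l\to\ox$ outside $X$. Let $x_l$ be a nearest point of $X$ to $y_l$, put $r_l=\|y_l-x_l\|$, and assume that $(y_l-x_l)/r_l\to u$. The equalities $h_j(y_l)=h_j(x_l)=0$ give $u\in S(\ox)$. For $i\notin I'$ we then have $g_i(y_l)\le g_i(y_l)-g_i(x_l)=o(r_l)$. Now~\eqref{MSCQ} yields $r_l=o(r_l)$, a contradiction.
\end{proof}

In particular, the two qualifications describe the same convex sets. The set $\{x\in\R^2\mid 0\le x_2\le x_1^2\}$ shows that the MSCQ describes more sets in general.

We finally return to optimality conditions. The sets characterized above may be given without any constraint functions, and still the Lagrangian theory applies to them. For a $C^{1,1}$ function $\varphi$, let $\partial^2\varphi(\ox)(v)$ denote the limiting subdifferential of $\langle v,\nabla\varphi\rangle$ at $\ox$.

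\begin{corollary}
Let $X$ satisfy Theorem~\ref{main}{\rm(c)} with $\omega(t)=t$, or let $X$ be definable and satisfy the criterion of Theorem~\ref{tame}. Let $g_1,\dots,g_m$ be the constraints constructed in Lemma~\ref{construct}. Suppose that a $C^{1,1}$ function $f$ on $\R^n$ has a local minimum over $X$ at $\ox$, and put $\mathcal L_\lambda=f+\sum_i\lambda_ig_i$. Then for every $v\in T(\ox)$ with $\langle\nabla f(\ox),v\rangle=0$ there are a Lagrange multiplier $\lambda$ and $z\in\partial^2\mathcal L_\lambda(\ox)(v)$ such that $\langle z,v\rangle\ge0$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{approx} at $\ox$ with $w=v$ and $\nu=-\nabla f(\ox)$, and represent each $\nu_l$ by~\eqref{gen}. Along a subsequence the coefficients converge. By~\eqref{valid}, their limit $\lambda$ is a Lagrange multiplier, and along this subsequence the points $x_l$ eventually lie in
\[
X^0=\{x\mid g_i(x)\le0\text{ for all }i,\ \ g_i(x)=0\text{ if }\lambda_i>0\}.
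\]
Hence $v\in T(\ox,X^0)$. By~\cite[Theorem~3.5(ii)]{AT}, at a local solution satisfying the MSCQ, the required $z$ exists for every multiplier $\lambda$ and every direction in the corresponding cone $T(\ox,X^0)$.
\end{proof}

\section{Concluding remarks}

Whether a closed set has a finite $C^{1,1}$ description with the MSCQ can be read off from its contingent cones. For definable prox-regular sets it can also be read off from the second-order tangent sets. The results are local. They concern the existence of a suitable description, and they do not test the MSCQ for a prescribed system.

Our bound on the number of constraints is large, and we have not tried to optimize it. The corresponding characterization for $C^2$ descriptions is left open; Example~\ref{notC2} shows that it must involve further conditions.

\begin{thebibliography}{99}

\bibitem{ANT} S. Adly, F. Nacry, L. Thibault, Preservation of prox-regularity of sets with applications to constrained optimization, \emph{SIAM J. Optim.} 26 (2016), 448--473.

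\bibitem{AT} D. T. V. An, N. V. Tuyen, On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions, arXiv:2412.19557.

\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, \emph{J. Funct. Anal.} 274 (2018), 3003--3032.

\bibitem{BCH} M. Benko, M. \v{C}ervinka, T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, arXiv:1906.08337.

\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{Fed} H. Federer, Curvature measures, \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.

\bibitem{FL} M. Feng, S. Li, On second-order Fritz John type optimality conditions for a class of differentiable optimization problems, \emph{Appl. Anal.} 99 (2020), 2594--2608.

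\bibitem{GM} H. Gfrerer, B. S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, \emph{SIAM J. Optim.} 25 (2015), 2081--2119.

\bibitem{Gl} G. Glaeser, \'Etude de quelques alg\`ebres tayloriennes, \emph{J. Analyse Math.} 6 (1958), 1--124.

\bibitem{Gluck} H. Gluck, Geometric characterization of differentiable manifolds in Euclidean space, II, \emph{Michigan Math. J.} 15 (1968), 33--50.

\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, V. H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, \emph{Appl. Math. Optim.} 11 (1984), 43--56.

\bibitem{HJT} L. T. T. Huyen, L. Jiao, N. V. Tuyen, Second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems via disjunctive programming, arXiv:2611.09146.

\bibitem{Jones} P. W. Jones, Lipschitz and bi-Lipschitz functions, \emph{Rev. Mat. Iberoamericana} 4 (1988), 115--121.

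\bibitem{KP} K. Kurdyka, A. Parusi\'nski, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, \emph{Adv. Stud. Pure Math.} 43 (2006), 137--177.

\bibitem{Lu} S. Lu, Implications of the constant rank constraint qualification, \emph{Math. Program.} 126 (2011), 365--392.

\bibitem{Min} L. Minchenko, Note on Mangasarian--Fromovitz-like constraint qualifications, \emph{J. Optim. Theory Appl.} 182 (2019), 1199--1204.

\bibitem{MMS} A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi, Parabolic regularity in geometric variational analysis, \emph{Trans. Amer. Math. Soc.} 374 (2021), 1711--1763.

\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar, L. Thibault, Local differentiability of distance functions, \emph{Trans. Amer. Math. Soc.} 352 (2000), 5231--5249.

\bibitem{Rock} R. T. Rockafellar, Favorable classes of Lipschitz-continuous functions in subgradient optimization, in: \emph{Progress in Nondifferentiable Optimization}, IIASA, Laxenburg, 1982.

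\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, Princeton, 1970.

\end{thebibliography}

\end{document}
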